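\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calI}{{\mathcal I}}
\newcommand{\calR}{{\mathcal R}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Monotone Monte Carlo Markov Chains on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gibbs sampler of an Ising model preserves the coordinatewise order only when the model is ferromagnetic. We show that, at high temperature, this restriction disappears once two spins may change together. Every weakly dependent distribution on $\{0,1\}^n$, including spin glasses in arbitrary fields, is reversible for an explicit monotone chain that changes at most two spins per step and whose extremal trajectories meet in $O(n\log n)$ steps. The number two is optimal, and the temperature condition is optimal up to a constant factor. For the antiferromagnet on the complete bipartite graph we find the exact threshold: two spins suffice above the critical temperature, while below it every monotone sampler, however slow, needs moves of order $n$ spins. Finally, we show that a broad class of high temperature Gibbs measures are invariant for chains that never read their current state. These measures are exact overlays of independent patterns whose sizes have exponential tails.
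\end{abstract}

\maketitle

\section{Introduction}

A Monte Carlo Markov chain (MCMC) is particularly easy to control when it preserves a partial order. The trajectories started from the smallest and from the largest state then enclose all the others. Monotonicity underlies the perfect samplers of Propp and Wilson \cite{PW} and of Fill \cite{Fill}, and the comparison inequalities of \cite{FK}.

The standard example is the Gibbs sampler of a ferromagnetic Ising model. A single negative coupling destroys its monotonicity. In general no other choice of flip rates can restore it: by a theorem of Harris \cite{Harris} (see also \cite{Liggett}), a monotone chain that changes one spin at a time can only sample a positively correlated distribution.

Perfect simulation of other spin systems has therefore developed by doing without monotonicity. One approach follows an envelope of the possible trajectories, which evolves on a larger state space \cite{HN,Huber}; see \cite{PB} for a recent study of spin glasses. Another computes a given spin by a recursion that terminates at high temperature \cite{GGLO,AJ,LWY}. Neither produces a monotone chain on the original configurations.

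For particle systems that can also move a particle between two sites, criteria for monotonicity are given in \cite{Borrello,GS}. These works start from the rates and decide whether the process is monotone. In MCMC the invariant distribution is prescribed and the rates have to be found.

Cerqueti and De Santis \cite{CD19,CD22} study samplers whose transitions must follow the edges of a graph on the state space. In \cite[Section 2.1]{CD19} they suggest that the choice of this graph may be the key to monotonicity, and they state, without giving details, that non-ferromagnetic Ising examples can be built. The present paper turns this suggestion into a general existence theorem and finds where it breaks down. To our knowledge, neither a general construction nor an obstruction for moves of several spins was previously known.

We first fix the notation. Let $V$ be a set of $n$ sites and let $\calS=\{0,1\}^V$ carry the coordinatewise order. We write $x+v$ and $x-v$ for the configuration $x$ with $x_v$ set to $1$ and to $0$, respectively, and $|x|=\sum_v x_v$. The words increasing and decreasing are meant in the weak sense. Let $G_k$ be the graph on $\calS$ that joins two configurations when they differ in at most $k$ sites.

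\begin{definition}\label{def:mon}
A transition matrix $P$ on $\calS$ is \emph{consistent} with $G_k$ if $P(x,y)=0$ whenever $x$ and $y$ differ in more than $k$ sites. It is \emph{monotone} if $Pf$ is increasing for every increasing $f$. It is \emph{realizably monotone} if $P(x,y)=\PP(\Phi(x)=y)$ for some random order preserving map $\Phi:\calS\to\calS$.
\end{definition}

Realizable monotonicity implies monotonicity, and it is the property used in \cite{PW}.

\begin{definition}\label{def:k}
For a strictly positive distribution $\mu$ on $\calS$, let $k(\mu)$ be the least $k$ for which there is an irreducible monotone transition matrix $P$, consistent with $G_k$, such that $\mu P=\mu$.
\end{definition}

The empirical distribution of such a chain converges almost surely to $\mu$, as required in \cite{CD19}. Independent sampling from $\mu$ is monotone, so $k(\mu)\le n$. Our question is the following.

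\begin{itemize}
\item[\textbf{Q:}] \emph{How large is $k(\mu)$ when $\mu$ is not ferromagnetic? Can it stay bounded as the number of sites grows?}
\end{itemize}

There are three reasons to ask it:
\begin{itemize}
\item[a)] for bounded $k$ each state has only polynomially many neighbours in $G_k$, so the transitions can be simulated;
\item[b)] a realizably monotone chain gives exact samples from two trajectories, with no auxiliary process;
\item[c)] the answer tells whether monotonicity is a property of the interaction or only of the usual dynamics.
\end{itemize}

Our main examples are the Ising models
\begin{equation}\label{ising}
\mu(x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v+\sum_vH_v\sigma_v\Big),
\qquad \sigma_v=2x_v-1,
\end{equation}
with couplings and fields of arbitrary signs. Their strength is measured by
$$
\alpha=\max_v\sum_{u\ne v}|J_{uv}|.
$$
We show that $k(\mu)\le2$ for all of them when $\alpha\le 1/24$, while for every $\alpha>1$ the number $k(\mu)$ can be of order $n$. Section \ref{sec:patterns} gives a second construction, which works for every finite spin space and every order on it.

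\section{Main results}

For a strictly positive distribution $\mu$ on $\calS$ set
$$
h_v(x)=\log\frac{\mu(x+v)}{\mu(x-v)},\qquad
W_{uv}=\max_x|h_v(x+u)-h_v(x-u)|,\qquad
\omega=\max_v\sum_uW_{uv}.
$$
The function $h_v$ does not depend on $x_v$. The difference defining $W_{uv}$ is a mixed second difference of $\log\mu$, so $W$ is symmetric with zero diagonal. For the model \eqref{ising} we have $W_{uv}=4|J_{uv}|$ and $\omega=4\alpha$.

Our answer to \textbf{Q} has four parts.
\begin{itemize}
\item[$(i)$] If every $h_v$ is increasing, then $k(\mu)=1$. If two spins are negatively correlated, then $k(\mu)\ge2$.
\item[$(ii)$] If $\omega\le1/6$, then $k(\mu)\le2$. The chain can be taken reversible, realizably monotone and rapidly mixing (Theorem \ref{th:two}).
\item[$(iii)$] For the antiferromagnet on the complete bipartite graph with $0<\alpha<1$, one has $k(\mu)=2$ for all large $n$ (Theorem \ref{th:sharp} part a.).
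\item[$(iv)$] For the same model with $\alpha>1$, one has $k(\mu)\ge\varepsilon(\alpha)n$ for all large $n$, with $\varepsilon(\alpha)>0$ (Theorem \ref{th:sharp} part b.).
\end{itemize}

Item $(i)$ is classical, and its first half is witnessed by the Gibbs sampler. For the second half, call a distribution positively correlated if any two increasing functions have nonnegative covariance. Harris \cite{Harris} proved that a monotone Markov semigroup on a finite partially ordered set preserves this property, provided that all its jumps are between comparable states. If $P$ is irreducible, monotone and consistent with $G_1$, this applies to $e^{t(P-I)}$. Starting from a point mass and letting $t\to\infty$, we find that the invariant distribution of $P$ is positively correlated.

We turn to $(ii)$, and assume $\omega\le1/6$. The idea is as follows. An occupied site $w$ may lower the rate at which another site $v$ is filled by a flip. However, it also offers a new way to fill $v$, namely by moving its particle there. This can compensate for the loss. (Moves of this kind were used in \cite{DG} to improve couplings for the hard-core model.) The rates of the new moves depend on further sites and need compensation in turn, which leads to the matrix
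\begin{equation}\label{K}
K=\sum_{j\ge1}(2W)^j .
\end{equation}
It is symmetric and nonnegative, and
\begin{equation}\label{K2}
K=2W+2WK,\qquad \sum_uK_{uv}\le\frac12\quad\text{for all }v .
\end{equation}

Let $\bar h_v$ be the midpoint between the maximum and the minimum of $h_v$, and put
$$
\psi_v=h_v-\bar h_v,\qquad p_v=\frac{e^{\bar h_v}}{1+e^{\bar h_v}},\qquad q_v=1-p_v,\qquad\theta=e^{1/12}.
$$
The oscillation of $h_v$ is at most $\omega$, hence $|\psi_v|\le1/12$. Define
$$
a_v(x)=\frac34+\frac12\sum_{u\ne v}K_{uv}\big(p_ux_u+q_u(1-x_u)\big)\in\Big[\frac34,1\Big]
$$
and, for $u\neq v$,
$$
\chi_{uv}(x)=\frac{\psi_v(x-u-v)-\psi_u(x-u-v)}{2}\in\Big[-\frac1{12},\frac1{12}\Big].
$$
Let $L$ be the Markov generator with off-diagonal entries
\begin{equation}\label{rates}
L(x,y)=\left\{
\begin{array}{ll}
b_v(x):=a_v(x)\,p_v\,e^{\psi_v(x)/2}, & \hbox{if $x_v=0$ and $y=x+v$;}\\[2pt]
d_v(x):=a_v(x)\,q_v\,e^{-\psi_v(x)/2}, & \hbox{if $x_v=1$ and $y=x-v$;}\\[2pt]
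K_{uv}\,q_u\,p_v\,e^{\chi_{uv}(x)}, & \hbox{if $x_u=1$, $x_v=0$ and $y=x-u+v$;}\\[2pt]
0, & \hbox{otherwise.}
\end{array}\right.
\end{equation}
We call the three kinds of moves births, deaths and exchanges.

The functions $b_v$ and $d_v$ do not depend on $x_v$, and $b_v/d_v=e^{h_v}$. If $z_u=z_v=0$, then
$$
\frac{L(z+u,z+v)}{L(z+v,z+u)}=e^{h_v(z)-h_u(z)}=\frac{\mu(z+v)}{\mu(z+u)}
$$
whenever $K_{uv}>0$. Thus $L$ is reversible with respect to $\mu$. It is irreducible because all flip rates are positive.

To write $L$ in terms of order preserving maps, we factor $e^{\chi_{uv}}$ into an increasing and a decreasing function. Set
$$
\ell_{uv}(w)=\frac{W_{uw}+W_{vw}}2,\qquad
\Lambda_{uv}(x)=\sum_{w\ne u,v}\ell_{uv}(w)\Big(x_w-\frac12\Big),
$$
$$
f_{uv}=e^{(\chi_{uv}+\Lambda_{uv})/2},\qquad g_{uv}=e^{(\chi_{uv}-\Lambda_{uv})/2}.
$$
Since $|\Lambda_{uv}|\le1/12$, both functions take values in $[\theta^{-1},\theta]$. They do not depend on $x_u$ or $x_v$, and their product is $e^{\chi_{uv}}$. Filling a site $w\ne u,v$ changes $\chi_{uv}$ by at most $\ell_{uv}(w)$. Therefore, if $x_w=0$,
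\begin{equation}\label{fg}
0\le\log\frac{f_{uv}(x+w)}{f_{uv}(x)}\le\ell_{uv}(w),\qquad
0\le\log\frac{g_{uv}(x)}{g_{uv}(x+w)}\le\ell_{uv}(w).
\end{equation}
Finally, let
\begin{align}
\beta_v(x)&=a_v(x)e^{\psi_v(x)/2}-\sum_{u\ne v}K_{uv}\,f_{uv}(x)\big(\theta-x_uq_u\,g_{uv}(x)\big),\label{beta}\\
\delta_v(x)&=a_v(x)e^{-\psi_v(x)/2}-\sum_{u\ne v}K_{uv}\,g_{vu}(x)\big(\theta-(1-x_u)p_u\,f_{vu}(x)\big).\label{delta}
\end{align}

\begin{lemma}\label{lem:res}
The functions $\beta_v$ and $\delta_v$ do not depend on $x_v$ and take values in $[0,\theta^{1/2}]$. Moreover, $\beta_v$ is increasing and $\delta_v$ is decreasing.
\end{lemma}

\begin{proof}
Exchange the roles of $0$ and $1$. This swaps $p_v$ with $q_v$, changes the signs of $\psi_v$ and $\Lambda_{uv}$, and leaves $W$, $K$ and $a_v$ unchanged. It turns $\chi_{uv}$ into $\chi_{vu}$, because $h_v-h_u$ takes the same value at $x+u+v$ and at $x-u-v$. Hence it turns $\beta_v$ into $\delta_v$, and it is enough to study $\beta_v$.

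No term of \eqref{beta} depends on $x_v$. The summand of index $u$ lies in $[0,\theta^2K_{uv}]$, so \eqref{K2} gives
$$
\theta^{1/2}\ge\beta_v\ge\tfrac34\theta^{-1/2}-\tfrac12\theta^2>0.71-0.60>0 .
$$

Now fix $w\ne v$ and $x$ with $x_w=0$, and put $y=x+w$. We have $a_v(y)-a_v(x)=K_{wv}(\frac12-q_w)$ and $a_v(y)\le1$. Thus the first term of \eqref{beta} changes by at least
\begin{equation}\label{inc1}
K_{wv}\big(\tfrac12-q_w\big)e^{\psi_v(x)/2}-\tfrac12\theta^{1/2}W_{wv}.
\end{equation}
The summand of index $u=w$ contributes to $\beta_v(y)-\beta_v(x)$ the amount
\begin{equation}\label{inc2}
K_{wv}\,q_w\,e^{\chi_{wv}(x)}\ge K_{wv}\,q_w\,\theta^{-1/2}e^{\psi_v(x)/2},
\end{equation}
where we used $\psi_v(x-w-v)=\psi_v(x)$. Since $q_w\le 1$, the terms containing $K_{wv}$ in \eqref{inc1} and \eqref{inc2} add up to at least
$$
\theta^{-1/2}\big(\theta^{-1/2}-\tfrac12\big)K_{wv}\ge0.44\,K_{wv}.
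$$

For $u\ne v,w$, write $f,g$ for the values of $f_{uv},g_{uv}$ at $x$, and $f',g'$ for their values at $y$. Let $t=x_uq_u$ and $\ell=\ell_{uv}(w)$. By \eqref{fg}, $f'-f\le\ell f'$ and $g-g'\le\ell g$. Since $\theta-tg\ge0$,
\begin{align*}
f'(\theta-tg')-f(\theta-tg)&=(f'-f)(\theta-tg)+tf'(g-g')\\
&\le\ell f'(\theta-tg)+\ell tf'g=\ell\theta f'\le\ell\theta^2 .
\end{align*}
Together, these summands lower $\beta_v$ by at most
$$
\theta^2\sum_{u}K_{uv}\,\ell_{uv}(w)\le\tfrac12\theta^2(WK)_{wv}+\tfrac14\theta^2W_{wv}.
$$
We have $\frac12\theta^{1/2}+\frac14\theta^2<0.82$ and $\frac12\theta^2<0.60$. Hence
$$
\beta_v(y)-\beta_v(x)\ge0.44\,K_{wv}-0.82\,W_{wv}-0.60\,(WK)_{wv},
$$
and the right-hand side is nonnegative by \eqref{K2}.
\end{proof}

\begin{theorem}\label{th:two}
Let $\mu$ be a strictly positive distribution on $\{0,1\}^V$ with $\omega\le1/6$. Then $P=I+L/(2n)$, with $L$ given by \eqref{rates}, is an irreducible transition matrix. It is consistent with $G_2$, reversible with respect to $\mu$ and realizably monotone. If $\Phi_1,\Phi_2,\dots$ are independent copies of the order preserving map that realizes it, then
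\begin{equation}\label{coal}
\PP\big(\Phi_t\circ\cdots\circ\Phi_1\text{ is not constant}\big)\le n\,e^{-t/(6n)}.
\end{equation}
In particular, $k(\mu)\le2$ for every Ising model with $\alpha\le1/24$.
\end{theorem}

\begin{proof}
Let $U$ and $U'$ be independent and uniform on $[0,1]$. We use three families of random maps.
\begin{itemize}
\item For each ordered pair $u\ne v$, at rate $\theta^2K_{uv}$: set $x_v=1$ if $U\le p_vf_{uv}(x)/\theta$, and set $x_u=0$ if $U'\le q_ug_{uv}(x)/\theta$.
\item For each $v$, at rate $\theta^{1/2}p_v$: set $x_v=1$ if $U\le\theta^{-1/2}\beta_v(x)$.
\item For each $v$, at rate $\theta^{1/2}q_v$: set $x_v=0$ if $U\le\theta^{-1/2}\delta_v(x)$.
\end{itemize}
All thresholds lie in $[0,1]$. For fixed $U$ and $U'$, a spin is set to $1$ on an increasing event and to $0$ on a decreasing event, by \eqref{fg} and Lemma \ref{lem:res}. So all these maps preserve the order.

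The map attached to $(u,v)$ produces, when the move is possible,
\begin{itemize}
\item the exchange from $u$ to $v$ at rate $K_{uv}q_up_vf_{uv}g_{uv}=K_{uv}q_up_ve^{\chi_{uv}}$;
\item a birth at $v$ alone at rate $K_{uv}p_vf_{uv}(\theta-x_uq_ug_{uv})$;
\item a death at $u$ alone at rate $K_{uv}q_ug_{uv}(\theta-(1-x_v)p_vf_{uv})$.
\end{itemize}
The other two families add births at rate $p_v\beta_v$ and deaths at rate $q_v\delta_v$. By \eqref{beta} and \eqref{delta}, the resulting rates are exactly those of \eqref{rates}.

The total rate of the maps is at most $n(\frac12\theta^2+\theta^{1/2})<2n$. Let $\Phi$ be one of them, chosen with probability equal to its rate divided by $2n$, and let $\Phi$ be the identity with the remaining probability. Then $\Phi$ realizes $P$. Irreducibility, reversibility and consistency with $G_2$ are inherited from $L$.

It remains to prove \eqref{coal}. Exchanges conserve $m(x)=|x|$, so
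$$
Lm(x)=\sum_v\big[(1-x_v)b_v(x)-x_vd_v(x)\big].
$$
Filling a site $w\ne v$ changes each of $b_v$ and $d_v$ by at most $\frac12\theta^{1/2}(K_{wv}+W_{wv})$. Also $b_w+d_w\ge\frac34\theta^{-1/2}$. Hence, for $x_w=0$,
$$
Lm(x+w)-Lm(x)\le-\tfrac34\theta^{-1/2}+\tfrac12\theta^{1/2}\big(\tfrac12+\tfrac16\big)<-\tfrac13 .
$$
Summing along an increasing path, we get for all $x\le y$
$$
\EE\big(|\Phi(y)|-|\Phi(x)|\big)\le\Big(1-\frac1{6n}\Big)\big(|y|-|x|\big).
$$
After $t$ steps, the trajectories started from the smallest and the largest configuration thus differ in at most $ne^{-t/(6n)}$ sites on average. When they agree, the composed map is constant.
\end{proof}

\begin{rem}
The backward composition $\Phi_1\circ\cdots\circ\Phi_t$ also satisfies \eqref{coal}. So the two-trajectory algorithm of \cite{PW} applies without modification, and returns an exact sample from $\mu$ after $O(n\log n)$ updates on average. For the model \eqref{ising} one has $\bar h_v=2H_v$ and $K=2W(I-2W)^{-1}$, so all the rates are explicit.
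\end{rem}

The next example shows that two spins can be necessary even if one is free to reverse the order at some sites.

\begin{example}
Take three sites with zero fields and $J_{uv}=-1/48$ for every pair, so that $\alpha=1/24$. With $t=\tanh(-1/48)$, each pair of spins has covariance $(t+t^2)/(1+t^3)<0$. Reversing a spin changes the signs of two of the three covariances, so at least one of them always stays negative. By $(i)$ and Theorem \ref{th:two}, $k(\mu)=2$ for each of the eight coordinatewise orders.
\end{example}

We come to $(iii)$ and $(iv)$. Let $V$ be the disjoint union of two sets $V_1,V_2$ of size $N$. The \emph{counts} of $x$ are the numbers $i$ and $j$ of its occupied sites in $V_1$ and in $V_2$. Define
$$
\mu_{N,\alpha}(x)\propto\exp\Big(-\frac\alpha N(2i-N)(2j-N)\Big).
$$
This is the model \eqref{ising} with zero fields and coupling $-\alpha/N$ between the two sides. Its critical point is $\alpha=1$.

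\begin{theorem}\label{th:sharp}
The number $k(\mu_{N,\alpha})$ behaves as follows.
\begin{itemize}
\item[a.] If $0<\alpha<\frac N2\log(1+\frac2N)$, then $k(\mu_{N,\alpha})=2$, and the chain can be taken reversible. For fixed $\alpha\in(0,1)$ this holds for all large $N$.
\item[b.] If $\alpha>1$, there is $\varepsilon=\varepsilon(\alpha)>0$ such that $k(\mu_{N,\alpha})>\varepsilon N$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mu=\mu_{N,\alpha}$ and $s_i=2i/N-1$. Filling a site multiplies $\mu$ by $r(i)=e^{-2\alpha s_i}$, where $i$ is the count of the opposite side. Given one count $i$, the other is binomial with parameters $N$ and $\lambda_i=\frac12(1-\tanh\alpha s_i)$.

\smallskip
\emph{Proof of a.} Since $\lambda_i$ is strictly decreasing in $i$, the two counts have negative covariance. So $k(\mu)\ge2$ by $(i)$.

Let $q=r(i)/r(i-1)=e^{-4\alpha/N}$. For $1\le i\le N-1$, the hypothesis on $\alpha$ gives
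$$
\frac i{i+1}\cdot\frac{N-i}{N-i+1}\le\Big(1+\frac2N\Big)^{-2}<q .
$$
Therefore the intervals $(\frac i{i+1},1]$ and $[q,\,q\frac{N-i+1}{N-i})$ intersect. Choose positive numbers $B(0),\dots,B(N-1)$ with $B(i)/B(i-1)$ in this intersection, and set $A(i)=B(i)/r(i)$. For $1\le i\le N-1$ we then have
\begin{equation}\label{AB}
\begin{gathered}
0\le i\,\big(B(i-1)-B(i)\big)<B(i),\\
0\le(N-i)\big(A(i)-A(i-1)\big)<A(i-1).
\end{gathered}
\end{equation}

Let $u\in V_1$ and $v\in V_2$, and let $z$ have counts $(i,j)$ with $z_u=z_v=0$. We let $z+u$ jump to $z+v$ at rate $A(j)B(i)$, and $z+v$ jump to $z+u$ at rate $A(i)B(j)$. Both fluxes equal $\mu(z)B(i)B(j)$. In addition, we resample each site from its conditional distribution at a small rate $\eta>0$. The resulting generator $L'$ is irreducible and reversible.

We construct an order preserving coupling of the jumps from $x$ and from $y=x+w$, pairing the exchanges as in \cite{GS}. By symmetry we may take $w\in V_1$. Let $x$ have counts $(i,j)$. Each move not involving $w$ is performed jointly at the smaller of its two rates. Flips in $V_1\setminus\{w\}$ have equal rates in $x$ and $y$, and a flip of $w$ in either configuration makes the two equal. All remaining moves involve a site $v\in V_2$.

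Suppose that $v$ is vacant. The remaining moves of $x$ at $v$ are exchanges into $v$, of total rate $iA(j)(B(i-1)-B(i))$ (zero if $i=0$), and births, of rate at most $\eta$. The only remaining move of $y$ is the exchange from $w$ to $v$. It has rate $A(j)B(i)$ and leads to $x+v$, which lies above $x$ and above the outcomes of those moves of $x$. By \eqref{AB}, for small $\eta$ we can perform each of those moves together with this exchange.

Suppose that $v$ is occupied. The remaining moves of $y$ at $v$ are exchanges out of $v$, of total rate $(N-i-1)(A(i+1)-A(i))B(j-1)$ (zero if $i=N-1$), and deaths, of rate at most $\eta$. The only remaining move of $x$ is the exchange from $v$ to $w$. It has rate $A(i)B(j-1)$ and leads to $y-v$, which lies below $y$ and below the outcomes of those moves of $y$. Again \eqref{AB} allows us to pair them.

For small $\delta>0$, this gives an ordered coupling of the rows $x$ and $x+w$ of $P=I+\delta L'$, for all $x$ and $w$. Hence $P$ is monotone and $k(\mu)=2$.

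\smallskip
\emph{Proof of b.} Suppose that $P$ is irreducible, monotone and consistent with $G_k$, that $\mu P=\mu$, and that $1\le k\le\varepsilon N$. Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. We take $\varepsilon$ small in terms of these constants, and then $N$ large. We shall show that monotonicity forces both counts to rise together, which invariance forbids.

\smallskip
\emph{Step 1: the chain of the counts.} Average $P$ over all permutations of $V$ that preserve or interchange $V_1$ and $V_2$. This keeps all the assumed properties. The counts $(\xi,\zeta)$ now form an irreducible monotone Markov chain on $\{0,\dots,N\}^2$. It is symmetric in its two coordinates, and each coordinate moves by at most $k$ in one step. Its invariant distribution is
$$
\pi(i,j)\propto\binom Ni\binom Nj e^{-\alpha Ns_is_j},
$$
with both marginals equal to $\pi_1(i)\propto\binom Ni(\cosh\alpha s_i)^N$.

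Uniformly for $s_i$ in a compact subset of $(-1,1)$,
$$
\log\frac{\pi_1(i+1)}{\pi_1(i)}=2\alpha\tanh(\alpha s_i)-2\operatorname{artanh}(s_i)+O(1/N).
$$
As $\alpha>1$, the main term is positive for small $s_i>0$. So there are $0<s_*<s^*<1$ and $c_0>0$ such that, on $\calI=\{i:s_*\le s_i\le s^*\}$,
\begin{equation}\label{marg}
e^{2c_0}\le\pi_1(i+1)/\pi_1(i)\le C .
\end{equation}
Fix levels $l_1<l_2<l_3<l_4$ that cut $\calI$ into five parts of length at least $cN$. For small $\varepsilon$, all integers within distance $k+1$ of $[l_1,l_4]$ belong to $\calI$.

The ratio $\pi(i,j+1)/\pi(i,j)=\frac{N-j}{j+1}e^{-2\alpha s_i}$ is at most $e^{-2\alpha s_*}$ when $i,j\ge\min\calI$. It is at least $c$ when $i,j\in\calI$. Since $\pi$ is symmetric, it follows that
\begin{equation}\label{corner}
\pi(\xi>l_3,\ \zeta>l_3)\le e^{-cN}\pi(l_2,l_2).
\end{equation}
Put $T(m|i)=\pi(\zeta>m\mid\xi=i)$, which is decreasing in $i$. The same bounds give
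\begin{equation}\label{T1}
c\,\pi(i,m)\le\pi_1(i)\,T(m|i)\le C\pi(i,m),\qquad i,m\in\calI .
\end{equation}
In particular, $T(m|i)$ changes by a bounded factor when $i$ or $m$ moves one step within $\calI$.

Let $m_0=\lfloor N/2\rfloor$. On $\calI$ we have $\lambda_i\le\frac12-c$, and we claim that
\begin{equation}\label{T2}
T(m_0|i)\le e^{-cN},\qquad T(m|i+1)\le(1-c)\,T(m|i),\qquad i,m\in\calI .
\end{equation}
The first bound is Hoeffding's inequality. For the second, Jensen's inequality gives, for $j>N/2$,
$$
\frac{\pi(\zeta=j\mid\xi=i+1)}{\pi(\zeta=j\mid\xi=i)}
=\frac{e^{-4\alpha j/N}}{\EE_\pi[e^{-4\alpha\zeta/N}\mid\xi=i]}
\le e^{-4\alpha(j/N-\lambda_i)}\le1-c .
$$

\smallskip
\emph{Step 2: stationary fluxes.} Let $(\xi,\zeta)$ have law $\pi$ and let $(\xi',\zeta')$ be the next state. For $l\in[l_1,l_4]$ define
$$
\phi_l=\PP(\xi\le l<\xi')=\PP(\xi'\le l<\xi),
$$
$$
U_l(m)=\PP(\xi\le l<\xi',\ \zeta>m),\qquad D_l(m)=\PP(\xi'\le l<\xi,\ \zeta>m).
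$$
Irreducibility gives $\phi_l>0$. By monotonicity, $\PP(\xi'>l\mid\xi=i,\zeta=j)$ is increasing in $j$. Two increasing functions of one real random variable have nonnegative covariance. Applying this conditionally on $\xi$, and recalling that $T(m|i)$ decreases in $i$, we get
\begin{equation}\label{cheb}
U_l(m)\ge\phi_l\,T(m|l),\qquad D_l(m)\le\phi_l\,T(m|l+1).
\end{equation}

Let $l,m\in[l_1,l_4]$. The quadrant $\{\xi>l,\zeta>m\}$ has the same probability before and after the step, so
$$
U_l(m)-D_l(m)+\EE\big[\one_{\{\xi'>l\}}(\one_{\{\zeta'>m\}}-\one_{\{\zeta>m\}})\big]=0 .
$$
The event $\xi'>l$ implies $\xi>l-k$. By symmetry and \eqref{cheb},
\begin{equation}\label{quad}
U_l(m)-D_l(m)\le D_m(l-k)\le\phi_m\,T(l-k|m+1)\le e^{Ck}\phi_m\,T(l|m).
\end{equation}
By \eqref{T2} and \eqref{cheb}, the left-hand side is at least $c\,\phi_lT(m|l)$. Using \eqref{T1} and $\pi(l,m)=\pi(m,l)$, we obtain $\phi_l/\pi_1(l)\le e^{Ck}\phi_m/\pi_1(m)$. Hence there is $\rho>0$, depending on the chain, such that
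\begin{equation}\label{harnack}
\rho\le\frac{\phi_l}{\pi_1(l)}\le e^{Ck}\rho,\qquad l\in[l_1,l_4].
\end{equation}
Thus the chain crosses all these levels at comparable speeds.

Taking $m=l$ in \eqref{cheb} and \eqref{quad} also gives $U_l(l)\le e^{Ck}\phi_lT(l|l)$. Now $\PP(\xi'>l\mid\xi=i,\zeta>m)$ is increasing in $m$, and only the values $l-k<i\le l$ contribute to $U_l$. Therefore, by \eqref{T2},
\begin{equation}\label{rare}
U_l(m_0)\le U_l(l)\max_{l-k<i\le l}\frac{T(m_0|i)}{T(l|i)}\le e^{Ck-cN}\phi_l .
\end{equation}

\smallskip
\emph{Step 3: a one-dimensional comparison.} Let $R(i,\cdot)$ be the law of $\xi'$ given $(\xi,\zeta)=(i,m_0)$. This is a monotone transition matrix on $\{0,\dots,N\}$. We write $R(i,\le l)$ and $R(i,>l)$ for its tails, and put
$$
u_l^+=\sum_{i\le l}\pi_1(i)R(i,>l),\qquad u_l^-=\sum_{i>l}\pi_1(i)R(i,\le l).
$$
When $j\le m_0$, the law of $\xi'$ from $(i,j)$ is stochastically below $R(i,\cdot)$. By \eqref{rare} and \eqref{T2}, uniformly in $l\in[l_1,l_4]$,
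\begin{equation}\label{updown}
\begin{gathered}
u_l^+\ge\phi_l-U_l(m_0)\ge(1-o(1))\phi_l,\\
\phi_l\ge\sum_{i>l}\pi_1(i)\big(1-T(m_0|i)\big)R(i,\le l)\ge(1-o(1))u_l^- .
\end{gathered}
\end{equation}

Let $\nu(i)=\pi_1(i)e^{-c_0i}\one_{\{i\in\calI\}}$ and $F(l)=\sum_{i\le l}\nu(i)$. By \eqref{marg}, whenever $l,l+1\in\calI$,
\begin{equation}\label{F}
\nu(l)\le F(l)\le C\nu(l),\qquad e^{c_0}F(l)\le F(l+1)\le CF(l).
\end{equation}
For a function $\Gamma$ on $\{0,\dots,N\}$ define
$$
\calR\Gamma(l)=\sum_{m=0}^N\big[R(m,\le l)-R(m+1,\le l)\big]\Gamma(m),\qquad R(N+1,\le l):=0 .
$$
The coefficients are nonnegative because $R$ is monotone; they form the dual kernel of Siegmund \cite{Siegmund}. Summation by parts shows that $\calR$ maps the distribution function of a finite measure to that of its image under $R$. Hence, for $l\in[l_1,l_4]$, \eqref{updown}, \eqref{harnack} and \eqref{F} give
\begin{equation}\label{lyap}
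\begin{split}
\calR F(l)&=F(l)-\sum_{i\le l}\nu(i)R(i,>l)+\sum_{i>l}\nu(i)R(i,\le l)\\
&\le F(l)-e^{-c_0l}\big(u_l^+-e^{-c_0}u_l^-\big)\\
&\le F(l)-c\,e^{-c_0l}\phi_l\le(1-\gamma)F(l),
\end{split}
\end{equation}
where $\gamma=c\rho$. Note that $\gamma\le1$, since $\calR F\ge0$.

\smallskip
\emph{Step 4: both counts rise.} Start the chain $(\xi_t,\zeta_t)$ from $(l_2,l_2)$. Let $\tau$ be the first time at which one of the coordinates is at most $l_1$, and set $F_t(l)=\PP(\xi_t\le l,\ \tau>t)$. Before time $\tau$ we have $\zeta_t>m_0$, so monotonicity gives $F_{t+1}\le\calR F_t$. We claim that, for all $t$ and $l$,
\begin{equation}\label{comp}
F_t(l)\le w_tF(l),\qquad w_t=\frac{(1-\gamma)^t}{F(l_2)}+\frac1{F(l_4)} .
\end{equation}
This is clear for $t=0$. It holds for $l\le l_1$, where $F_t(l)=0$, and for $l\ge l_4$, where $w_tF(l)\ge1$. For the other values of $l$ it follows by induction on $t$ from \eqref{lyap}, because $(1-\gamma)w_t\le w_{t+1}$.

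By \eqref{comp} and \eqref{F}, for $l_1<i\le l_1+k$ we have $\PP(\xi_t=i,\ \tau>t)\le C\nu(i)/F(l_2)$. Using \eqref{updown}, \eqref{harnack} and \eqref{F} again,
\begin{align*}
\PP(\tau=t+1,\ \xi_{t+1}\le l_1)&\le\frac C{F(l_2)}\sum_{i>l_1}\nu(i)R(i,\le l_1)
\le\frac{Ce^{-c_0l_1}\phi_{l_1}}{F(l_2)}\\
&\le e^{Ck}\rho\,\frac{F(l_1)}{F(l_2)}\le\rho\,e^{Ck-cN}.
\end{align*}
The same bound holds for $\zeta$. Take $t^*=\lceil N^2/\gamma\rceil$. Then
$$
\PP(\tau\le t^*)\le CN^2e^{Ck-cN}=o(1),
$$
while \eqref{comp} and \eqref{F} give
$$
F_{t^*}(l_3)\le e^{-N^2+CN}+e^{-cN}=o(1).
$$
By symmetry, $\PP(\xi_{t^*}>l_3,\ \zeta_{t^*}>l_3)=1-o(1)$. On the other hand, the invariance of $\pi$ and \eqref{corner} imply
$$
\PP(\xi_{t^*}>l_3,\ \zeta_{t^*}>l_3)\le\frac{\pi(\xi>l_3,\ \zeta>l_3)}{\pi(l_2,l_2)}\le e^{-cN}.
$$
This contradiction proves b.
\end{proof}

\subsection{A remark on the temperature threshold}

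Theorem \ref{th:sharp} b. assumes neither reversibility nor any lower bound on the positive transition probabilities. It is therefore different from the familiar slow mixing of local chains at low temperature: here a local monotone sampler does not exist at all. Low temperature alone is not the obstacle, since ferromagnets have $k(\mu)=1$ at every temperature. Indeed, reversing the order on $V_2$ turns $\mu_{N,\alpha}$ into a ferromagnet, so the theorem concerns the target together with the given order. By contrast, the hypothesis of Theorem \ref{th:two} is unchanged by such reversals.

Let $\alpha_*$ be the supremum of the numbers $\alpha_0$ for which $k(\mu)$ is bounded over all Ising models, of all sizes, with $\alpha\le\alpha_0$. Theorems \ref{th:two} and \ref{th:sharp} show that
$$
\frac1{24}\le\alpha_*\le1 .
$$
So the condition of Theorem \ref{th:two} has the right order. We do not determine $\alpha_*$; the exact threshold is proved here only for the complete bipartite graph.

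\section{Independent patterns and general spin spaces}\label{sec:patterns}

We now let the spins take values in any finite set $A$, and we allow the distribution $\mu$ on $A^V$ to have zeros. If the size of a move may be random, one can obtain much more than monotonicity for one particular order.

\begin{definition}
A \emph{pattern} is a map of $A^V$ that overwrites the spins in a set $B\subset V$, called its support, with fixed values, and leaves the other spins unchanged. A random map $\Phi$ \emph{preserves} $\mu$ if $\Phi(X)$ has law $\mu$ whenever $X$ has law $\mu$ and is independent of $\Phi$.

A \emph{local rule} at $v$ is a random pair $(Q_v,\varphi_v)$, with $Q_v\subset V$ and $\varphi_v:A^{Q_v}\to A$, such that the map $\Phi_v$ that replaces $x_v$ by $\varphi_v(x_{Q_v})$ preserves $\mu$.
\end{definition}

A pattern does not read the configuration, so it preserves the product order for every partial order on $A$. A composition of patterns is a pattern, supported on the union of their supports. For two spin values, chains driven by independent random patterns are the walks on the Boolean arrangement studied in \cite{BD}. They are also discrete analogues of the dead leaves model (see \cite{KT}). In those settings the patterns are given and one studies the invariant distribution; we go in the opposite direction.

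Local rules are decompositions in the sense of Kalikow \cite{Kalikow}. The branching process below, and the condition that it be subcritical, are familiar from \cite{GGLO,AJ}, where the recursion serves to compute the spin at its root. What we add is that, if all the intermediate spins are written as well, the recursion becomes a pattern that preserves the whole of $\mu$. Different recursions then need no shared information.

\begin{theorem}\label{th:pattern}
Suppose that $\mu$ has local rules with $\kappa=\max_v\EE|Q_v|<1$. Then for each $v$ there is a random pattern $\Psi_v$ that preserves $\mu$ and whose support $B_v$ satisfies
$$
v\in B_v,\qquad\EE|B_v|\le\frac1{1-\kappa}.
$$
If moreover $\max_v\EE s^{|Q_v|}\le s/r$ for some $r,s>1$, then $\EE r^{|B_v|}\le s$ for all $v$. The patterns have the following properties.
\begin{itemize}
\item[a.] Let $v_1,\dots,v_n$ be any enumeration of $V$, and let the patterns be independent. Then $\Psi_{v_1}\circ\cdots\circ\Psi_{v_n}$ is a constant map, and its value has law $\mu$.
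\item[b.] The chain that chooses $v$ uniformly and applies a fresh copy of $\Psi_v$ is realizably monotone for every product order. Its unique invariant distribution is $\mu$. All its trajectories have met by time $t$ with probability at least $1-ne^{-t/n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Build a random tree whose root has type $v$. Each node of type $u$ carries an independent copy of $(Q_u,\varphi_u)$ and has one child of each type in $Q_u$. Generation $d$ has expected size at most $\kappa^d$. So the tree is almost surely finite, with expected size at most $1/(1-\kappa)$.

Let $\Psi_v^{(0)}$ be the identity, and define recursively
\begin{equation}\label{rec}
\Psi_v^{(d+1)}=\Phi_v\circ\Psi_{u_1}^{(d)}\circ\cdots\circ\Psi_{u_m}^{(d)}.
\end{equation}
Here $\Phi_v$ is the map carried by the root, $u_1,\dots,u_m$ are the elements of $Q_v$ in a fixed order, and $\Psi_{u_j}^{(d)}$ is built from the subtree of the corresponding child.

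We show by induction on $d$ that these maps preserve $\mu$. Let $X$ have law $\mu$ and be independent of the tree. Given the rule at the root, the maps $\Psi^{(d)}_{u_j}$ are independent and preserve $\mu$. Thus
$$
X'=\Psi_{u_1}^{(d)}\circ\cdots\circ\Psi_{u_m}^{(d)}(X)
$$
has conditional law $\mu$, whatever that rule is. So $X'$ is independent of $\Phi_v$, and $\Phi_v(X')$ has law $\mu$.

Once $d$ exceeds the height of the tree, $\Psi_v^{(d)}$ no longer depends on $d$. Call the resulting map $\Psi_v$. It preserves $\mu$ by bounded convergence, and it satisfies \eqref{rec} without the superscripts.

By induction on the height, $\Psi_v$ is a pattern whose support is the set of types in the tree. Indeed, $\Psi_{u_1}\circ\cdots\circ\Psi_{u_m}$ is a pattern whose support contains $Q_v$. Hence $\varphi_v$ reads only values that have just been written, and the value it writes at $v$ does not depend on the input. This gives $v\in B_v$ and the bound on $\EE|B_v|$.

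Let $N_v(d)$ be the number of nodes in the generations before $d$, so that $N_v(0)=0$. If $\EE r^{N_u(d)}\le s$ for all $u$, then
$$
\EE r^{N_v(d+1)}\le r\,\EE s^{|Q_v|}\le s .
$$
Induction and monotone convergence give $\EE r^{|B_v|}\le s$.

The composition in a. has support $V$ and preserves $\mu$, which proves a. In b., the composed map is constant as soon as every site has been chosen, and a union bound completes the proof.
\end{proof}

\begin{example}
Consider the hard-core model with activity $\lambda$ on a graph of maximum degree $\Delta$. With probability $1/(1+\lambda)$, write $0$ at $v$ and read nothing. Otherwise read all the neighbours, and write $1$ exactly when they are all vacant. Then $\kappa\le\Delta\lambda/(1+\lambda)$. So Theorem \ref{th:pattern} applies when $\lambda(\Delta-1)<1$, with $r$ and $s$ depending only on $\lambda$ and $\Delta$.

For the Ising model \eqref{ising} we use rejection sampling, in the spirit of \cite{LWY}. In independent rounds $j=1,2,\dots$, draw $c_j\in\{-1,1\}$ with probability proportional to $e^{H_vc_j}$. Independently, draw a set $E_j$ that contains each $u\neq v$ independently with probability $1-e^{-2|J_{uv}|}$. Accept the round if $J_{uv}c_j\sigma_u>0$ for all $u\in E_j$. Given $c_j$, this has probability
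$$
\exp\sum_{u\neq v}\big(J_{uv}c_j\sigma_u-|J_{uv}|\big),
$$
so the first accepted value has the conditional law of $\sigma_v$.

A round with $E_j=\emptyset$ is always accepted. We may therefore take for $Q_v$ the union of the sets drawn before the first empty one. We have $\PP(E_1=\emptyset)\ge e^{-2\alpha}$ and $\EE s^{|E_1|}\le e^{2\alpha(s-1)}$. Summing a geometric series gives, for $s\ge1$ close to $1$,
$$
\EE s^{|Q_v|}\le\Big(1-\frac{\EE s^{|E_1|}-1}{\PP(E_1=\emptyset)}\Big)^{-1}
\le\Big(1-e^{2\alpha}\big(e^{2\alpha(s-1)}-1\big)\Big)^{-1}.
$$
At $s=1$ the right-hand side equals $1$ and has derivative $2\alpha e^{2\alpha}$. So Theorem \ref{th:pattern} applies whenever $2\alpha e^{2\alpha}<1$, for instance for $\alpha\le0.28$, with $r$ and $s$ depending only on $\alpha$.
\end{example}

\begin{rem}
The constant $1$ in Theorem \ref{th:pattern} cannot be increased. Take the P\'olya urn distribution $\mu(x)=\int_0^1t^{|x|}(1-t)^{n-|x|}\,dt$. A local rule tosses a fair coin with probability $2/(n+1)$, and otherwise copies a uniformly chosen other site. Thus $|Q_v|\le1$ and $\kappa=(n-1)/(n+1)$. Suppose that $\mu$ is represented by independent patterns as in part a. Resampling $\Psi_v$ can change the result only on the old and the new support. Since $|x|$ is uniform on $\{0,\dots,n\}$, the Efron--Stein inequality gives
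$$
\frac{n^2}{12}\le\operatorname{Var}_\mu|x|\le2\sum_v\EE|B_v|^2 .
$$
Hence no exponential tail bound can hold uniformly in $n$.
\end{rem}

\section{Conclusions}

At high temperature, the link between monotone samplers and ferromagnetism is a feature of the graph of single flips. Once exchanges are allowed, every weakly dependent binary system has a reversible monotone sampler that coalesces in $O(n\log n)$ steps. If moves of random size are allowed, a broad class of systems can be sampled without reading the state at all. These results are structural: we do not claim a wider range of efficient perfect simulation than the algorithms recalled in the introduction.

At low temperature the obstruction is real, and no slowing down of the chain removes it. On the complete bipartite graph, the least size of a move jumps from two to order $n$ exactly at the critical point.

Two questions remain open. The first is whether $\alpha_*=1$. The second concerns the range of the exchanges. For nearest neighbour interactions at high temperature, the rates given by \eqref{K} decay exponentially with distance but do not vanish, and we do not know whether exchanges of bounded range are enough for spin glasses.

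\begin{thebibliography}{99}

\bibitem{AJ} K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.}, 51:1280--1295, 2022.

\bibitem{Borrello} D. Borrello. Stochastic order and attractiveness for particle systems with multiple births, deaths and jumps. \emph{Electron. J. Probab.}, 16:106--151, 2011.

\bibitem{BD} K. S. Brown and P. Diaconis. Random walks and hyperplane arrangements. \emph{Ann. Probab.}, 26:1813--1854, 1998.

\bibitem{CD19} R. Cerqueti and E. De Santis. Constrained Monte Carlo Markov chains on graphs. arXiv preprint, July 2019.

\bibitem{CD22} R. Cerqueti and E. De Santis. Monte Carlo Markov chains constrained on graphs for a target with disconnected support. \emph{Electron. J. Stat.}, 16:4379--4397, 2022.

\bibitem{DG} M. Dyer and C. Greenhill. On Markov chains for independent sets. \emph{J. Algorithms}, 35:17--49, 2000.

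\bibitem{Fill} J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. \emph{Ann. Appl. Probab.}, 8:131--162, 1998.

\bibitem{FK} J. A. Fill and J. Kahn. Comparison inequalities and fastest-mixing Markov chains. \emph{Ann. Appl. Probab.}, 23:1778--1816, 2013.

\bibitem{GGLO} A. Galves, N. L. Garcia, E. L\"ocherbach, and E. Orlandi. Kalikow-type decomposition for multicolor infinite range particle systems. \emph{Ann. Appl. Probab.}, 23:1629--1659, 2013.

\bibitem{GS} T. Gobron and E. Saada. Couplings and attractiveness for general exclusion processes. arXiv:2302.00971, 2023.

\bibitem{HN} O. H\"aggstr\"om and K. Nelander. Exact sampling from anti-monotone systems. \emph{Statist. Neerlandica}, 52:360--380, 1998.

\bibitem{Harris} T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. \emph{Ann. Probab.}, 5:451--454, 1977.

\bibitem{Huber} M. Huber. Perfect sampling using bounding chains. \emph{Ann. Appl. Probab.}, 14:734--753, 2004.

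\bibitem{Kalikow} S. Kalikow. Random Markov processes and uniform martingales. \emph{Israel J. Math.}, 71:33--54, 1990.

\bibitem{KT} W. S. Kendall and E. Th\"onnes. Perfect simulation in stochastic geometry. \emph{Pattern Recognition}, 32:1569--1586, 1999.

\bibitem{Liggett} T. M. Liggett. Conditional association and spin systems. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 1:1--19, 2006.

\bibitem{LWY} H. Liu, C. Wang, and Y. Yin. Local Gibbs sampling beyond local uniformity. arXiv preprint, 2025.

\bibitem{PB} L. P\'eron and L. Budzynski. Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300, 2026.

\bibitem{PW} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9:223--252, 1996.

\bibitem{Siegmund} D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.}, 4:914--924, 1976.

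\end{thebibliography}

\end{document}
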